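# Width per Worker Governs Teacher Recovery at Equilibrium in Pull-Push Training of Tanh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether workers that search for a flat optimum together need fewer samples than workers that average their gradients. We study the stationary law of a Langevin version of the Distributed Pull-Push Force (DPPF) algorithm, in which $M$ workers are tied to a server variable with a truncated standard Gaussian prior. The student is a fully connected tanh network of width $m$. The inputs have a density on $\mathbb R^d$, and a narrower teacher of the same depth provides noiseless labels.

For a fixed teacher and $M\le m$, we show that the sample size needed for recovery is governed by the width per worker, $m/M$. With one hidden layer it is $\Theta((m/M)^{d/(d+1)})$. At every depth it lies between this order and $O((m/M)^2)$. Hence $\Theta(m)$ workers are necessary and sufficient on any large enough fixed sample.

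In the upper bounds, the test error vanishes as the valley width $r$ tends to zero at temperature $r^4$. The lower bound holds for all temperatures and all pull and push strengths, provided the workers stay within distance $\sqrt m$ of the server. Synchronous averaging with the same prior obeys the single-worker lower bound for any number of workers. We do not bound mixing times.

## 1 Introduction

Suppose that $M$ workers train copies $\theta_1,\dots,\theta_M$ of a network on one training loss $\mathcal L$. The DPPF algorithm of Dimlioglu and Choromanska (2025) pulls each copy toward a consensus point with strength $\alpha$ and pushes it away with strength $\lambda$. With consensus point $\theta_C$, these forces come from the energy

$$
\sum_{j=1}^M\Big[\mathcal L(\theta_j)+\frac{\alpha}{2}\|\theta_j-\theta_C\|^2-\lambda\|\theta_j-\theta_C\|\Big].\tag{1}
$$

The forces balance at the *valley width* $r=\lambda/\alpha$. The algorithm returns the average $\theta_A$ of the workers.

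The premise of the method is that workers held apart find a flatter optimum than a single model does, and that this optimum predicts better. Dimlioglu and Choromanska support the premise with experiments and with a PAC-Bayes bound. That bound assumes a Gaussian posterior with a controlled mean, and it does not involve $M$. It leaves open whether collaboration lowers the number of samples a network needs, and how many workers this takes.

We answer both questions for the Gibbs law of (1), with noiseless labels from a narrow teacher and a truncated standard Gaussian prior on $\theta_C$. Our contributions are the following.

- **Recovery at any depth.** For a teacher with $L$ hidden layers and $k$ parameters, $64Lk^2(1+m/M)^2$ samples drive the test error to zero as $r\to0$ at temperature $r^4$. With $M\ge m$, the student's width drops out of the sample size.
- **A sharp law for one hidden layer.** For tanh networks in the same limit, $40k+3^{d+3}(m/M)^{d/(d+1)}$ samples suffice.
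- **A lower bound of matching order.** At any depth, tanh networks need order $(m/M)^{d/(d+1)}$ samples if the workers stay within distance $\sqrt m$ of $\theta_C$. With fewer samples, the test error exceeds a constant that depends on the data but not on the width, the number of workers, the temperature or the forces.
- **The role of the push.** For wide tanh networks with a fixed pull and no push, no number of workers recovers the teacher as the temperature tends to zero.

**Motivating Comparison.** Table 1 summarizes the results. At equilibrium, adding workers to synchronous training only lowers the temperature. Adding workers to pull-push training has the effect of narrowing the student.

| Equilibrium | One hidden layer | Any depth |
|---|---|---|
| Synchronous, any number of workers | $\Omega(m^{d/(d+1)})$ | $\Omega(m^{d/(d+1)})$ |
| Pull-push, $M\le m$ | $\Theta((m/M)^{d/(d+1)})$ | $\Omega((m/M)^{d/(d+1)})$ and $O((m/M)^2)$ |
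| Pull-push, $M\ge m$ | $O(1)$ | $O(1)$ |

*Table 1: Samples needed to recover a fixed tanh teacher in the setting of Section 3.*

## 2 Related Work

**Coupled Workers.** Tying workers to a center variable is the idea of Elastic Averaging SGD (Zhang et al., 2015). Gibbs laws of coupled replicas are the robust ensembles of Baldassi et al. (2016), who used statistical physics and experiments to argue that replicas find wide regions of good solutions. Entropy-SGD and Parle (Chaudhari et al., 2017a,b) carry this idea to deep networks. Our equilibrium is such an ensemble with the pull-push interaction.

Gu et al. (2023) show that local steps strengthen a sharpness-reducing drift near a manifold of minima. Zhu et al. (2023), Wang and Johansson (2026) and Dimlioglu et al. (2026) relate worker disagreement to curvature. None of these works proves how the sample complexity depends on the number of workers.

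**Flatness and Generalization.** Minimizers of the Hessian trace generalize in low-rank recovery (Ding et al., 2024) and in certain homogeneous two-layer models (Vardhan et al., 2026). They can fail in other settings (Wen et al., 2023). Zhang et al. (2024) show that a narrow teacher has representations of low Jacobian rank inside a wide student, and that the model linearized there recovers it from few samples. That guarantee is local to a representation of the teacher. We control the whole parameter space.

**Random Interpolators.** A random interpolator of a narrow teacher generalizes (Buzaglo et al., 2024; Madhow and Wang, 2026), and for analytic models it can have zero test error (Yoshida et al., 2025). For nonlinear networks, these sample bounds grow at least linearly with the student's width. We use their idea of embedding the teacher in a large set of student parameters. Our refinement for one hidden layer uses the fact that neurons with small weights are nearly polynomials. The same fact underlies the learning coefficients computed by Aoyagi and Watanabe (2005).

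## 3 Preliminary

**Networks.** The activation $\sigma$ is real analytic with $\sigma(0)=0$. Write $\tilde x=(x,1)$ for $x\in\mathbb R^d$. A network with $L$ hidden layers of width $m$ has parameters $\theta=(W^1,\dots,W^L,a)\in\mathbb R^D$ and computes

$$
\phi^0_\theta(x)=\tilde x,\qquad
\phi^\ell_\theta(x)=\big(m^{-1/2}\sigma(W^\ell\phi^{\ell-1}_\theta(x)),\,1\big),\qquad
f_\theta(x)=a\cdot\phi^L_\theta(x).
$$

The teacher $f^*$ is any non-constant network with the same depth and activation and with width $m_*<m$. Its number of parameters is

$$
k=m_*(d+1)+(L-1)m_*(m_*+1)+m_*+1\ \ge\ d+3.
$$

**Data.** The inputs $x_1,\dots,x_n$ are drawn independently from a density on $\mathbb R^d$, and $y_i=f^*(x_i)$. All workers use the same sample. The residual, training loss and clipped test error are

$$
g(\theta)=(f_\theta(x_i)-y_i)_{i\le n},\qquad
\mathcal L=\tfrac12\|g\|^2,\qquad
\mathcal R(\theta)=\mathbb E_x\min\{1,(f_\theta(x)-f^*(x))^2\}.
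$$

The function $\mathcal R$ is continuous by dominated convergence. We write $J(\theta)$ for the Jacobian of $g$, and $\mathrm{sv}_i$ for the $i$-th largest singular value of a matrix.

**Equilibrium.** The prior $\pi$ is $N(0,I_D)$ conditioned on the ball $\Theta=\{\|\theta\|\le B\sqrt D\}$. Throughout, $B$ is any finite number above a constant $B_0$. This constant depends on the teacher and the sample, but not on $m$ or $M$. For $\alpha>0$, $\lambda\ge0$ and temperature $T>0$, the *pull-push equilibrium* is

$$
d\mu\ \propto\ \pi(d\theta_C)\prod_{j=1}^M\exp\Big(-\frac{\mathcal L(\theta_j)+\frac\alpha2(\|\theta_j-\theta_C\|-r)^2}{T}\Big)\,d\theta_j .\tag{2}
$$

> **Algorithm 1: Langevin Pull-Push Training.** Repeat the following two steps.
>
> 1. For a time $\tau$, each worker uses its stored copy of $\theta_C$ and its own Brownian motion $\mathsf B_j$ to run
> $$d\theta_j=\Big[-\nabla\mathcal L(\theta_j)+(\theta_C-\theta_j)\Big(\alpha-\frac{\lambda}{\|\theta_j-\theta_C\|}\Big)\Big]dt+\sqrt{2T}\,d\mathsf B_j .$$
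> 2. The server redraws $\theta_C$ from its conditional law under $\mu$ given the workers, and broadcasts it. This step uses no data.

Both steps preserve $\mu$, as in split Gibbs sampling (Vono et al., 2019). So $\mu$ is stationary for every communication period $\tau$. Our theorems concern $\mu$ itself.

Two related laws also appear.

- The objective behind DPPF measures distances to $\theta_A$. Let $\mu_A$ be the law of the workers obtained from (2) by replacing $\theta_C$ with $\theta_A$, including in the prior density.
- Averaging noisy gradients synchronously gives a single diffusion at a lower temperature $T'$. With the same prior, its stationary law is proportional to $e^{-\mathcal L/T'}d\pi$. We call this the *synchronous equilibrium*.

**Recovery.** Fix the sample, $m$, $M$, $B$ and $\alpha$. Set $\lambda=\alpha r$ and $T=r^4$. The workers *recover the teacher* if $\mathcal R(\theta_A)\to0$ in probability as $r\to0$. In this limit the valley width $r$ is small, but it is much larger than the thermal scale $\sqrt T=r^2$.

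## 4 Hessian Rank Measure

At an interpolator, meaning a point with $g(\theta)=0$, the Hessian of $\mathcal L$ is $J^\top J$. Its rank counts the sharp directions, and it is the sharpness measure to which (2) responds. Informally, a worker at distance $r$ must stay within $r^2$ of the valley floor in each sharp direction. Each such direction costs a factor $r$ per worker, and so a factor $r^M$ in total.

The teacher has representations of rank at most $k$. The next lemma shows that interpolators computing any other function are much sharper.

**Lemma 1.** *For almost every sample and every width, each interpolator $\theta$ with $f_\theta\ne f^*$ satisfies the following.*

*(a) If $s\ge d+1$ is an integer and $n>L(s+1)^2$, then $\operatorname{rank}J(\theta)>s$.*

*(b) If $L=1$, $\sigma=\tanh$ and $n\ge6(d+1)$, then $\operatorname{rank}J(\theta)\ge n/3$.*

Flat representations of the teacher are rare, because the spare neurons must be nearly switched off. Their volume is a power of $r$ whose exponent grows with $m$. The ratio $m/M$ arises from the competition between this cost and the gain in flatness.

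## 5 Theoretical Analysis

All statements below hold for almost every sample. The proofs are in Appendix A.

**Theorem 1 (Pull-Push: Recovery at Any Depth).** *Let $\sigma$ be analytic with $\sigma(0)=0$. If*

$$
n\ \ge\ 64\,L\,k^2\,(1+m/M)^2,
$$

*then the workers recover the teacher under $\mu$. For even $M$ they also recover it under $\mu_A$.*

The theorem covers tanh, GELU and SiLU, and it requires no genericity of the teacher. Its proof uses only that the prior density is bounded above and below on $\Theta$. The recovery is therefore due to flatness, and it would also occur with a uniform prior.

With one hidden layer, the spare neurons need only be made nearly polynomial. This gives a smaller sample size.

**Theorem 2 (Pull-Push: Recovery with One Hidden Layer).** *Let $L=1$ and $\sigma=\tanh$. The conclusions of Theorem 1 hold if*

$$
n\ \ge\ 40k+\min\Big\{6d\,\frac mM,\ \ 3^{d+3}\Big(\frac mM\Big)^{d/(d+1)}\Big\}.
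$$

For the converse, we condition $\mu$ on the distances $R_j=\|\theta_j-\theta_C\|$. Write $\theta_j=\theta_C+R_j\zeta_j$, and let $d\zeta_j$ be the uniform law on the unit sphere. The conditional law is

$$
d\nu\ \propto\ \pi(d\theta_C)\prod_{j=1}^M e^{-\mathcal L(\theta_C+R_j\zeta_j)/T}\,d\zeta_j .\tag{3}
$$

It does not involve $\alpha$ or $\lambda$. It would be the same for any interaction that depends only on these distances.

Let $p$ be the least positive integer with $\binom{d+p}{d}\ge n$. Since $\binom{d+p}{d}\ge(1+p/d)^d$, we have $p\le d\,n^{1/d}$.

**Theorem 3 (Pull-Push: Too Few Workers Leave an Error Floor).** *Let $\sigma=\tanh$. For every $\delta>0$ there is $\varepsilon>0$, depending only on $\delta$, the teacher, the input law and the sample, with the following property. If*

$$
M\,n\,p\ \le\ 4^{-L-2}\,m,\tag{4}
$$

*then for every $T>0$ and all $R_1,\dots,R_M\in[0,\sqrt m]$,*

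$$
\nu\big(\mathcal R(\theta_A)\le\varepsilon\big)\le\delta .
$$

*Consequently, for all $\alpha$, $\lambda$ and $T$,*

$$
\mu\big(\mathcal R(\theta_A)\le\varepsilon\ \text{ and }\ \max\nolimits_j\|\theta_j-\theta_C\|\le\sqrt m\big)\le\delta .
$$

Condition (4) holds whenever $n\le\big(4^{-L-2}m/(dM)\big)^{d/(d+1)}$. The case $M=1$, $R_1=0$ is the synchronous equilibrium at an arbitrary temperature, which gives the first row of Table 1. The other rows follow by combining the three theorems.

**Corollary 1 (Pull-Push: Width per Worker).** *Let $\sigma=\tanh$. There are $c,C>0$, depending only on $d$, $L$ and $k$, such that the following hold under $\mu$ for $M\le m$.*

- *Recovery fails if $n\le c(m/M)^{d/(d+1)}$.*
- *Recovery holds if $L=1$ and $n\ge C(m/M)^{d/(d+1)}$.*
- *Recovery holds at any depth if $n\ge C(m/M)^2$.*

*Moreover, for any fixed $n\ge256Lk^2$, recovery holds for all $M\ge m$ and fails for all $M\le4^{-L-2}m/(np)$.*

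Dimlioglu and Choromanska observed that, without the push, the workers merge as training ends. They call this valley collapse. It also destroys recovery.

**Proposition 1 (Valley Collapse).** *Let $\sigma=\tanh$ and $np\le4^{-L-2}m$. Fix any $M$ and any $\alpha>0$, and let $\lambda=0$. Then there is $\varepsilon>0$ such that*

$$
\limsup_{T\to0}\ \mu\big(\mathcal R(\theta_A)\le\varepsilon\big)\le\tfrac12 .
$$

The proposition concerns a fixed pull. A pull that weakens with the temperature can also keep the workers apart, and we do not claim that the push outperforms it. Theorem 3 applies to both.

## 6 Final Remarks

**Limitations.** We study equilibria under isotropic noise at a common temperature. We do not analyze the discrete DPPF update with mini-batch noise. We also give no bound on the mixing time or on how small $r$ must be. The labels are noiseless and realizable. The lower bound is for tanh with the stated prior, and it does not cover explicit penalties that grow with the width. For $L\ge2$, the exponent of $m/M$ remains undetermined between $d/(d+1)$ and $2$.

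**Conclusion.** In this setting, workers that seek a flat optimum together can substitute for data. With one hidden layer, $M$ workers reduce the sample complexity, up to constants, as much as making the student $M$ times narrower would. At any depth, a number of workers proportional to the width removes the dependence on the width, and a number of smaller order cannot.

## A Full Proofs of Theoretical Analysis

### A.1 Rank of Interpolators That Differ from the Teacher

Cooper (2021) applies Sard's theorem to the labels. We apply it to the inputs. Part (ii) below is a dimension count of the kind used by Sontag (2002).

**Lemma 2.** *Let $G:\mathbb R^P\times\mathbb R^d\to\mathbb R$ be analytic. For almost every sample, the following hold for all $\vartheta\in\mathbb R^P$.*

*(i) The vectors $\nabla_\vartheta G(\vartheta,x_i)$, taken over those $i$ with $G(\vartheta,x_i)=0$ and $\nabla_xG(\vartheta,x_i)\ne0$, are linearly independent.*

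*(ii) If $G(\vartheta,x_i)=0$ for more than $P$ indices, then $G(\vartheta,\cdot)\equiv0$.*

*Proof.* Fix a set $I$ of indices and multi-indices $(\beta_i)_{i\in I}$. Put $G_i=\partial_x^{\beta_i}G$, $X=(x_1,\dots,x_n)$ and $\Phi(\vartheta,X)=(G_i(\vartheta,x_i))_{i\in I}$. On the open set where every $\nabla_xG_i(\vartheta,x_i)$ is nonzero, $\partial_X\Phi$ is onto. So the zeros of $\Phi$ in this set form a manifold $\mathcal Z$.

By Sard's theorem, almost every $X$ is a regular value of the projection $\mathcal Z\to\mathbb R^{nd}$. At any point of $\mathcal Z$ above such an $X$, every $\dot X$ extends to a tangent vector $(\dot\vartheta,\dot X)$. The range of $\partial_\vartheta\Phi$ therefore contains that of $\partial_X\Phi$, so $\partial_\vartheta\Phi$ is onto. There are countably many choices of $I$ and $(\beta_i)$, so almost every $X$ works for all of them.

Taking all $\beta_i=0$ gives (i). For (ii), suppose that $G(\vartheta,\cdot)\not\equiv0$. At each zero $x_i$ it vanishes to finite order, so some $\beta_i$ gives $G_i=0$ and $\nabla_xG_i\ne0$ there. Surjectivity of $\partial_\vartheta\Phi$ then bounds the number of such indices by $P$. ∎

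We use Lemma 2 for countably many functions $G$, so a single null set of samples is excluded. We also assume that $\nabla f^*(x_i)\neq0$ for all $i$. This holds almost surely because $f^*$ is analytic and non-constant.

*Proof of Lemma 1(a).* Suppose that $g(\theta)=0$ and $\operatorname{rank}J(\theta)\le s$. We show that $f_\theta=f^*$.

By Lemma 2(i) for $G=f_\theta(x)-f^*(x)$, the input gradients of $f_\theta$ and $f^*$ differ at no more than $s$ training inputs. Hence $\nabla_xf_\theta(x_i)\ne0$ on a set $I$ of at least $n-s$ indices.

Fix $\ell<L$. Let $e_i$ be the gradient of the output at $x_i$ with respect to the preactivations of layer $\ell+1$. By the chain rule, $e_i\ne0$ for $i\in I$. Choose a vector $e$ with $e\cdot e_i\ne0$ for all $i\in I$. Moving $W^{\ell+1}$ in the direction $eb^\top$ changes $g_i$ at rate $(e\cdot e_i)(b\cdot\phi^\ell_\theta(x_i))$. Therefore the matrix $(\phi^\ell_\theta(x_i))_{i\in I}$ has rank at most $s$. The same holds for $\ell=L$, because $\nabla_af_\theta=\phi_\theta^L$.

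In each layer we can thus select at most $s-1$ neurons such that, on $I$, every neuron of that layer is an affine combination of the selected ones. We show by induction on $\ell$ that these relations hold on all of $\mathbb R^d$.

A network of width $s$ with at most $L$ hidden layers has at most

$$
P=s(d+1)+(L-1)s(s+1)+s+1
$$

parameters. Since $P+s\le L(s+1)^2<n$, we have $|I|>P$. Assume that the relations hold everywhere in the layers below $\ell$, and use them to eliminate the unselected neurons there. A neuron of layer $\ell$ minus its affine combination is then the output of a width-$s$ network with $\ell$ hidden layers. It vanishes on $I$, so it vanishes identically by Lemma 2(ii).

It follows that $f_\theta$ is computed by a network of width $s$. Since $f_\theta-f^*$ vanishes at $n>P$ inputs, Lemma 2(ii) gives $f_\theta=f^*$. ∎

*Proof of Lemma 1(b).* We use the following result of Fukumizu (1996). If the affine functions $w_1\cdot\tilde x,\dots,w_q\cdot\tilde x$ are non-constant and distinct up to sign, then the $q(d+2)+1$ functions

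$$
1,\qquad \tanh(w_j\cdot\tilde x),\qquad\text{the coordinates of }\ \tilde x\tanh'(w_j\cdot\tilde x)\tag{5}
$$

are linearly independent.

Let $q=\lfloor(n-2)/(2d+3)\rfloor$. Reduce $f_\theta$ by absorbing constant neurons into the bias, merging neurons that agree up to sign, and deleting terms with coefficient zero. If at most $q$ terms remain, then $f_\theta$ lies in a family with $q(d+2)+1<n$ parameters, and Lemma 2(ii) gives $f_\theta=f^*$. So more than $q$ terms remain.

Choose $q$ of them. Each comes from some neuron with nonzero output weight, so the functions (5) are nonzero multiples of partial derivatives of $f_\theta$ with respect to $\theta$. As the $w_j$ and the coefficients vary, their linear combinations form an analytic family with $q(2d+3)+1<n$ parameters. By Lemma 2(ii), they stay independent on the sample. Hence

$$
\operatorname{rank}J(\theta)\ge q(d+2)+1\ge n/2-d-1\ge n/3 .\qquad∎
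$$

### A.2 Recovery Guarantees

In this subsection $T=r^4$ and $r$ is small. The constants $c,C>0$ may depend on everything except $r$.

**Lemma 3.** *Let $q<D$ be a nonnegative integer. Suppose that for all small $r$ there is a set $G_r\subset\Theta$ of volume at least $cr^v$ on which*

$$
\|g\|\le Cr^2\qquad\text{and}\qquad\mathrm{sv}_{q+1}(J)\le Cr .
$$

*(a) Then $\mu(\max_j\|\theta_j-\theta_C\|>2r)\to0$.*

*(b) Suppose also that $n>D$, or that every interpolator with $f_\theta\ne f^*$ has Jacobian rank at least $\rho$, where $\rho$ is an integer with*

$$
2q+2(v+1)/M<\rho\le D-2.\tag{6}
$$

*Then the workers recover the teacher under $\mu$, and under $\mu_A$ when $M$ is even.*

*Proof.* Put

$$
\psi(u)=e^{-\alpha(\|u\|-r)^2/(2r^4)},\qquad F_\theta(u)=\psi(u)\,e^{-\mathcal L(\theta+u)/r^4},\qquad Z(\theta)=\int F_\theta(u)\,du .
$$

The law of $\theta_C$ is proportional to $Z^Md\pi$. In polar coordinates, $\int\psi\le Cr^{D+1}$, and the region $\|u\|\notin[r/2,2r]$ contributes at most $e^{-c/r^2}$.

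*Lower bound.* Let $\theta\in G_r$, and let $\Pi$ project onto the top $q$ right singular vectors of $J(\theta)$. The symmetric set

$$
S_\theta=\big\{u:\ \big|\|u\|-r\big|\le r^2,\ \ \|\Pi u\|\le r^2\big\}
$$

has volume at least $cr^{D+1+q}$. On it, Taylor's formula gives $g(\theta+u)=O(r^2)$, so $F_\theta\ge c$. Therefore

$$
\int Z^Md\pi\ \ge\ c\,r^{v+M(D+1+q)}.\tag{7}
$$

This dominates $e^{-c/r^2}$, which proves (a).

*Upper bound.* Fix $\varepsilon>0$, and consider the compact set $E=\{\theta\in\Theta:\mathcal R(\theta)\ge\varepsilon\}$. If $n>D$, then $g$ has no zero on $E$ by Lemma 2(ii). Otherwise $\|g\|+\mathrm{sv}_\rho(J)$ has no zero on $E$. So every $\theta\in E$ falls in one of the following two cases, and only the first is needed when $n>D$.

- If $\|g(\theta)\|\ge c$, then $Z(\theta)\le e^{-c/r^2}$.
- If $\mathrm{sv}_\rho(J(\theta))\ge c$, let $u$ be uniform on a sphere with radius in $[r/2,2r]$. Then
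$$\|g(\theta+u)\|^2\ge\tfrac12\|g(\theta)+J(\theta)u\|^2-Cr^4.$$
Since $\rho\le D-2$, the components of $J(\theta)u$ along the top $\rho$ left singular vectors have joint density at most $Cr^{-\rho}$. The mean of $e^{-\mathcal L(\theta+u)/r^4}$ is thus at most $Cr^{-\rho}r^{2\rho}$. This gives $Z(\theta)\le Cr^{D+1+\rho}$.

By (7), $\mu(\theta_C\in E)$ is exponentially small if $n>D$, and is at most $Cr^{M(\rho-q)-v}$ otherwise. The exponent is positive by (6). Part (a) and the uniform continuity of $\mathcal R$ on bounded sets transfer the conclusion from $\theta_C$ to $\theta_A$.

*The law $\mu_A$.* The displacements from $\theta_A$ sum to zero. So the law of $\theta_A$ is proportional to $F_\theta^{*M}(0)\,\pi(d\theta)$, where $*$ denotes convolution. Since $F_\theta\le1$, we have $F_\theta^{*M}(0)\le Z(\theta)^{M-1}$.

For $\theta\in G_r$ and even $M$, use the symmetry of $S_\theta$ and Cauchy–Schwarz on the ball of radius $Mr$:

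$$
F_\theta^{*M}(0)\ \ge\ c\,\big\|\mathbf 1_{S_\theta}^{*M/2}\big\|_2^2\ \ge\ c\,r^{-D}\,\mathrm{vol}(S_\theta)^M .
$$

Hence $\mu_A(\theta_A\in E)$ is exponentially small if $n>D$, and is at most $Cr^{(M-1)\rho-Mq-v-1}$ otherwise. This exponent is positive by (6), because $M-1\ge M/2$. ∎

*Proof of Theorem 1.* Place the teacher on $m_*$ neurons of each layer, multiplying the weights that leave hidden neurons by $\sqrt{m/m_*}$. Call the other neurons spare. Leave the weights between two spare neurons free, and set all remaining parameters to zero. This defines an affine subspace $\mathcal S$ of codimension at most

$$
m(d+1)+(L-1)m(2m_*+1)+m+1\ \le\ \tfrac32km .
$$

On $\mathcal S$, every spare neuron outputs zero and has no path of nonzero weights to the output. So $f_\theta=f^*$, and only the $k$ teacher parameters can have nonzero derivatives.

Let $G_r$ consist of the points within $r^2$ of $\mathcal S$ whose free coordinates lie in the unit ball. These points have norm at most $\sqrt m$ times a constant of the teacher, so $G_r\subset\Theta$ for a suitable $B_0$. Since $g$ and $J$ are Lipschitz on $\Theta$, Lemma 3 applies with $q=k$ and $v=3km$. This holds for all $n$ and $M$, and it settles the case $n>D$.

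Now let $n\le D$, and set $\rho=\lfloor2k+8km/M\rfloor+1$. Then $\rho<8k(1+m/M)$, so $n>L\rho^2$. In particular $\rho\le D-2$, and (6) holds. Lemma 1(a) with $s=\rho-1$ supplies the rank bound. ∎

*Proof of Theorem 2.* By the previous proof, we may assume $n\le D$. Fix an integer $s\ge1$, and put $N=\binom{d+s}{d}$ and $t=r^{2/(s+1)}$. Define $G_r$ by three conditions.

- The $k$ teacher parameters are within $r^2$ of their embedded values.
- Each spare neuron has input weights of norm at most $t$ and a bias in $[-1,1]$.
- The spare output weights $a'$ satisfy $\|a'\|\le1$ and $\|Qa'\|\le r^2$. Here the columns of $Q$ hold the $N$ Taylor coefficients at $x=0$, up to degree $s$, of the spare neurons.

As before, $G_r\subset\Theta$. The matrix $Q$ is bounded and has rank at most $N$, so the admissible $a'$ have volume at least $cr^{2N}$. Thus $\mathrm{vol}(G_r)\ge cr^v$ with

$$
v=2(k+N)+2dm/(s+1).
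$$

On the sample, each spare neuron is within $O(t^{s+1})=O(r^2)$ of its Taylor polynomial, so $g=O(r^2)$. Each column of $J$ that belongs to a spare parameter is within $O(t^s)=O(r)$ of the values of a polynomial of degree at most $s$. Hence $\mathrm{sv}_{q+1}(J)=O(r)$ for $q=k+N$.

Lemma 1(b) allows $\rho=\lceil n/3\rceil\le D-2$. With $h=m/M$, condition (6) follows from

$$
n/3\ >\ 6(k+N)+2+4dh/(s+1).
$$

For $s=1$ we have $N\le k$, so $n\ge40k+6dh$ suffices. For $s=\lceil h^{1/(d+1)}\rceil$ we have

$$
N\le k+3^dh^{d/(d+1)}\qquad\text{and}\qquad h/(s+1)\le h^{d/(d+1)},
$$

so $n\ge40k+3^{d+3}h^{d/(d+1)}$ suffices. ∎

### A.3 Features of Randomly Weighted Networks

From here through the proof of Theorem 3, we assume $\sigma=\tanh$ and (4). In particular, $Mn\le m/64$. Constants may depend on the teacher and the sample, and on the test input $x_0$ when one appears. They never depend on $m$, $M$, $T$, $B$ or the radii. We take $0<t\le1$.

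The plan has two parts. Under the prior, degenerate features are exponentially unlikely in $m$. Under (4), the likelihood of all $M$ workers is too weak to overcome this.

**Lemma 4.** *Let $w\sim N(v,I_{d+1})$ with $\|v\|\le2$.*

*(a) For almost every sample and every $\beta\in\mathbb R^n$ with $\|\beta\|\ge1$,*

$$
\mathbb P\Big(\Big|\sum_i\beta_i\tanh(w\cdot\tilde x_i)\Big|\le t\Big)\le Ct^{1/(4p)} .
$$

*(b) Let $x_0$ differ from all training inputs. Then, uniformly over $v$ and over all measurable $\psi_i:\mathbb R\to\mathbb R$,*

$$
\mathbb P\Big(\Big|\tanh(w\cdot\tilde x_0)-\sum_{i=1}^n\psi_i(w\cdot\tilde x_i)\Big|\le t\Big)\to0\quad\text{as }t\to0 .
$$

*Proof.* (a) We may assume $\|\beta\|=1$. Call the sum $\Psi(w)$. Its $j$-th derivative is

$$
\sum_i\beta_i\tanh^{(j)}(w\cdot\tilde x_i)\,\tilde x_i^{\otimes j}.
$$

For $j\ge p$, the tensors $\tilde x_i^{\otimes j}$ are almost surely linearly independent, because $\binom{d+j}{d}\ge n$.

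Write $\tanh^{(j)}=P_j(\tanh)$, where $P_1(y)=1-y^2$ and $P_{j+1}=(1-y^2)P_j'$. By Rolle's theorem and induction, $P_j$ has degree $j+1$ and has $j+1$ simple roots in $[-1,1]$. So $P_p/(1-y^2)$ and $P_p'$ have no common root, and

$$
|\tanh^{(p)}z|+|\tanh^{(p+1)}z|\ \ge\ c\,(1-\tanh^2z)\ \ge\ c\,e^{-2|z|}.
$$

Thus, at each point with $\|w\|\le R$, some directional derivative of $\Psi$ of order $j\in\{p,p+1\}$ has size at least $2b$, where $b=ce^{-CR}$. All derivatives of order at most $p+2$ are bounded. So this derivative has size at least $b$ on a ball of radius $cb$ around the point.

The van der Corput sublevel bound states that if $|F^{(j)}|\ge b$ on an interval, then $|F|\le t$ on a subset of length at most $C_j(t/b)^{1/j}$ (see Carbery et al., 1999). Apply it along parallel lines in each small ball, and cover $\{\|w\|\le R\}$ by $Ce^{CR}$ such balls. This gives

$$
\mathbb P(|\Psi(w)|\le t)\le Ce^{CR}\,t^{1/(p+1)}+Ce^{-R^2/4}.
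$$

Take $R^2=4\log(1/t)$ and use $p+1\le2p$.

(b) We remove the ridge functions by finite differences, as in Christ et al. (2005), using the decoupling argument of Costello et al. (2006). Since $\tilde x_0$ is parallel to no $\tilde x_i$, we can choose vectors $e_i$ with

$$
e_i\cdot\tilde x_i=0,\qquad e_i\cdot\tilde x_0\ne0,\qquad\sum_ie_ie_i^\top\preceq I/2 .
$$

Write $w=w'+\sum_i\xi_ie_i$, where $w'\sim N(v,I-\sum_ie_ie_i^\top)$ and the $\xi_i$ are independent standard Gaussians. Let $\xi_i'$ be independent copies.

Suppose the event has probability $\varpi$. By $n$ applications of Cauchy–Schwarz, it holds simultaneously for all $2^n$ choices between $\xi_i$ and $\xi_i'$ with probability at least $\varpi^{2^n}$. The term $\psi_i(w\cdot\tilde x_i)$ does not depend on $\xi_i$, so it cancels in the alternating sum over these choices. With $\Delta_hF(z)=F(z+h)-F(z)$, we get

$$
\varpi^{2^n}\le\mathbb P\big(|\Delta_{h_1}\cdots\Delta_{h_n}\tanh(z)|\le2^nt\big),
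$$

where $z=w\cdot\tilde x_0$ and $h_i=(\xi_i'-\xi_i)\,e_i\cdot\tilde x_0$.

The vector $(z,h_1,\dots,h_n)$ is Gaussian with a fixed nonsingular covariance and a bounded mean. Its density is therefore dominated by one integrable function. The iterated difference is analytic, and it is not identically zero because tanh is not a polynomial. Its zero set is null, so the right side tends to zero uniformly. ∎

The next lemma passes from one neuron to a whole layer. Its proof is a sample compression argument in the sense of Littlestone and Warmuth (1986).

**Lemma 5.** *Let $(Y_i,A_i)\in\mathbb R\times\mathbb R^N$, $i\le m$, be independent, with $N\le m/4$. Suppose that at least $3m/4$ indices satisfy $\sup_\beta\mathbb P(|Y_i-A_i\cdot\beta|\le2t)\le\varpi$. Then*

$$
\mathbb P\Big(\min_\beta\sum_i(Y_i-A_i\cdot\beta)^2\le t^2m\Big)\le4^m\varpi^{m/4}.
$$

*Proof.* We may assume $\varpi\le1$. On the event, there is a set $I$ of at least $3m/4$ indices for which the polyhedron

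$$
Q_I=\{\beta:\ |Y_i-A_i\cdot\beta|\le2t\ \text{ for all }i\in I\}
$$

is nonempty. By the optimality conditions and Carathéodory's theorem for cones, its point of least norm is also the point of least norm of $Q_S$, for some $S\subset I$ with $|S|\le N$.

Fix $(S,I)$ and condition on the rows in $S$, which determine this point. At least $m/4$ indices of $I\setminus S$ satisfy the hypothesis. Each of them meets its constraint independently, with probability at most $\varpi$. Sum over the at most $4^m$ pairs $(S,I)$. ∎

Let $H(\theta)$ be the $n\times(m+1)$ matrix with rows $\phi^L_\theta(x_i)$, and put $\kappa(\theta)=\min\{1,\mathrm{sv}_n(H(\theta))\}$. Note that $\|H(\theta)\|_F^2\le2n$.

**Lemma 6.** *Let $\theta\sim N(0,I_D)$, and let $u_0,\dots,u_M$ be fixed vectors of norm at most $\sqrt m$.*

*(a) With $\gamma=4^{-L-1}/p$,*

$$
\mathbb P(\kappa(\theta+u_0)\le t)\le C^mt^{\gamma m}\qquad\text{and}\qquad\mathbb E\,\kappa(\theta+u_0)^{-2nM}\le C^m .
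$$

*(b) Let $x_0$ differ from all training inputs. The distance from $\phi^L_{\theta+u_0}(x_0)$ to the span of all rows of $H(\theta+u_1),\dots,H(\theta+u_M)$ is at most $t$ with probability at most $\chi(t)^m$. The function $\chi$ does not depend on $m$, $M$ or the $u_j$, and $\chi(t)\to0$ as $t\to0$.*

*Proof.* Consider one target pair $(u_0,x)$ and at most $m/4$ other pairs $(u,x')$. Let $\delta_\ell$ be the distance from $\phi^\ell_{\theta+u_0}(x)$ to the span of the vectors $\phi^\ell_{\theta+u}(x')$. In each layer, at least $3m/4$ rows of the corresponding block of $u_0$ have norm at most $2$. Call these rows good.

Let $\ell\ge2$. Condition on the lower layers, and suppose that $\delta_{\ell-1}>t^{1/4}$. For a good row, the target preactivation $z$ is Gaussian with bounded mean and variance. So

$$
\mathbb P\big(|z|>\tfrac14\log(1/t)\big)\le Ct^{1/4}.
$$

Now condition also on the projection of this row of $W^\ell$ onto the span at layer $\ell-1$. This fixes the neuron's value for all the other pairs, while $z$ keeps a density of at most $1/\delta_{\ell-1}\le t^{-1/4}$. On $|z|\le\frac14\log(1/t)$ we have $\tanh'z\ge t^{1/2}$. Hence $\tanh z$ lies within $2t$ of any fixed linear combination of the other values with probability at most $Ct^{1/4}$.

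Lemma 5, applied to the first $m$ coordinates of the features, gives

$$
\mathbb P(\delta_\ell\le t)\le\mathbb P(\delta_{\ell-1}\le t^{1/4})+C^mt^{m/16}.
$$

Iterating over the layers,

$$
\mathbb P(\delta_L\le t)\le\mathbb P\big(\delta_1\le t^{4^{1-L}}\big)+C^mt^{4^{-L}m}.\tag{8}
$$

For (a), we reduce singular values to distances, as in Rudelson and Vershynin (2008). If $\mathrm{sv}_n(H)\le t$, then some row of $H$ lies within $\sqrt n\,t$ of the span of the others. Take the target $(u_0,x_i)$ and the other pairs $(u_0,x_{i'})$ with $i'\ne i$. Lemmas 4(a) and 5 give $\mathbb P(\delta_1\le t)\le C^mt^{m/(16p)}$. The tail bound follows from (8) and a union bound over $i$. Integrating the tail gives $\mathbb E\kappa^{-\gamma m/2}\le C^m$, and $2nM\le\gamma m/2$ by (4).

For (b), take the target $(u_0,x_0)$ and the $Mn$ pairs $(u_j,x_i)$. Let $w$ be a first-layer row of $\theta+u_0$. For each $j$, the value of the corresponding neuron of $\theta+u_j$ at $x_i$ is a function of $w\cdot\tilde x_i$. So Lemma 4(b) applies to every linear combination of these values. Lemma 5 and (8) finish the proof. ∎

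### A.4 Bounds on the Joint Likelihood

Let $\mathbb P$ and $\mathbb E$ refer to independent $\theta_C\sim N(0,I_D)$ and uniform unit vectors $\zeta_j$, with $\theta_j=\theta_C+R_j\zeta_j$. Order the radii so that $R_1$ is the smallest. Let $\varphi_T$ be the density of $N(0,TI_n)$, and define

$$
\Lambda=\prod_{j=1}^M\varphi_T(g(\theta_j)),\qquad
s_j=\frac{R_j}{\sqrt D}\le1,\qquad
\omega_j=\max\{s_j,\sqrt T\},\qquad
\Omega=\min\{1,\omega_1\}^n\prod_{j=1}^M\omega_j^{-n}.
$$

Let $a$ be the output layer of $\theta_C$. Let $\mathcal H$ be the $\sigma$-field generated by the hidden-layer coordinates of $\theta_C,\zeta_1,\dots,\zeta_M$.

**Lemma 7.** *For every $E\in\mathcal H$,*

$$
\mathbb E\big[\Lambda\,e^{\|a\|^2/4}\,\mathbf 1_E\big]\le C^m\,\Omega\;\mathbb P(E)^{1/2}.
$$

*Moreover, $\mathbb E\Lambda\ge C^{-m}\,\Omega$.*

*Proof.* Write $H_j=H(\theta_j)$ and $\kappa_j=\kappa(\theta_j)$, with index $0$ for $\theta_C$. Let $b_j$ be $\sqrt{D/(m+1)}$ times the norm of the output part of $\zeta_j$. Then

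$$
g(\theta_j)=H_ja-y+s_jb_jH_jU_j .
$$

Given $\mathcal H$, the quantities $H_j$ and $b_j$ are fixed, the vector $a$ is standard Gaussian, and the $U_j$ are uniform on the sphere of radius $\sqrt{m+1}$ in $\mathbb R^{m+1}$. These vectors are conditionally independent.

We use two facts about spheres. First, the moments of the Beta law give

$$
\mathbb Eb_j^2=1,\qquad\mathbb Eb_j^{-2i}\le\prod_{l=1}^i\frac{m+1}{m+1-2l}\le2^i\quad(i\le n).\tag{9}
$$

Second, the projection of $U_j$ onto an $n$-dimensional subspace has density

$$
c_{m,n}\Big(1-\frac{\|z\|^2}{m+1}\Big)_+^{(m-1-n)/2},\tag{10}
$$

where $c_{m,n}$ lies between two positive constants that depend only on $n$. This density is at most $C$. It is at least $ce^{-\|z\|^2}$ when $\|z\|^2\le m/2$.

*Upper bound.* For $j\ge2$, average the $j$-th factor of $\Lambda$ over $U_j$. By (10), for every $a$ the result is at most

$$
C\min\{T^{-n/2},(\kappa_jb_js_j)^{-n}\}.
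$$

Then average the first factor over $a$. The weight $e^{\|a\|^2/4}$ changes the law of $a$ to $N(0,2I)$ at the price of a factor $2^{(m+1)/2}$. This average is therefore at most $C^m\min\{T^{-n/2},\kappa_1^{-n}\}$. Together,

$$
\mathbb E\big[\Lambda e^{\|a\|^2/4}\mid\mathcal H\big]\le C^m\,\Omega\,\Xi,\qquad
\Xi=\prod_{j=1}^M\big(\kappa_j\min\{1,b_j\}\big)^{-n}.
$$

Given the $\zeta_j$, Hölder's inequality and Lemma 6(a) bound the mean of $\prod_j\kappa_j^{-2n}$ by $C^m$. The $b_j$ are independent, so (9) gives $\mathbb E\,\Xi^2\le C^m$. The first claim follows by Cauchy–Schwarz.

*Lower bound, hidden layers.* By Lemma 6(a), there is a constant $\kappa_*\le1/2$ with $\mathbb P(\kappa_j<2\kappa_*)\le8^{-m}$ for $0\le j\le M$. Let $O$ be the event that all hidden matrices of $\theta_C$ have operator norm at most $C\sqrt m$, with $C$ chosen so that $\mathbb P(O)\ge1/2$.

Let $V^\ell$ be the layer-$\ell$ block of $R_j\zeta_j$. On $O$, at each training input,

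$$
\|\phi^\ell_{\theta_j}-\phi^\ell_{\theta_C}\|\le m^{-1/2}\|V^\ell\phi^{\ell-1}_{\theta_j}\|+C\|\phi^{\ell-1}_{\theta_j}-\phi^{\ell-1}_{\theta_C}\| .\tag{11}
$$

Given $\theta_C$ and the lower blocks of $\zeta_j$, the block $V^\ell$ is isotropic. Its entries have unconditional second moment $s_j^2$, and the features are bounded. So the first term on the right has mean square at most $Cs_j^2$. By Markov's inequality there is a constant $C_1$ such that, for each $\theta_C\in O$, we have $\|H_j-H_0\|_F\le C_1s_j$ with probability at least $3/4$.

Put

$$
K=\frac{\|y\|+1}{\kappa_*},\qquad\eta=\frac{\kappa_*}{40},\qquad\Gamma=\min\Big\{C_1,\frac{\eta\sqrt m}{K}\Big\}.
$$

Let $G\in\mathcal H$ be the event that $\kappa_0\ge\kappa_*$ and that, for all $j\geq1$,

$$
\kappa_j\ge\kappa_*,\qquad\tfrac14\le b_j\le C_2,\qquad\|H_j-H_0\|_F\le\Gamma s_j .
$$

We claim that $\mathbb P(G)\ge C^{-m}$ for a suitable constant $C_2\ge4$. There are two cases.

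- Suppose $\Gamma=C_1$. By (9), $b_j\in[1/4,4]$ with probability at least $3/4$. Given $\theta_C\in O$, the workers therefore meet the last two conditions independently, each with probability at least $1/2$. Hence $\mathbb P(G)\ge2^{-M-1}-(M+1)8^{-m}\ge2^{-M-2}$.
- Suppose $\Gamma<C_1$. Then $m$, $M$ and $D$ are bounded by a constant, and we take $C_2\ge\sqrt D$. The event $O\cap\{\kappa_0\ge2\kappa_*\}$ has probability at least $1/4$. On it, (11) shows that $G$ holds whenever the hidden part of every $\zeta_j$ has norm below a small constant. This happens with probability at least $c$.

*Lower bound, output layers.* Condition on $\mathcal H$, and suppose that $G$ holds. Split $a=a^\parallel+a^\perp$, with $a^\parallel$ in the row space of $H_0$ and $a^\perp$ orthogonal to it.

The event $\|H_0a-y\|\le\eta\min\{1,\omega_1\}$ has probability at least $c\min\{1,\omega_1\}^n$. It depends only on $a^\parallel$, and it implies $\|a^\parallel\|\le K$.

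Šidák's (1967) inequality states that $\mathbb P(|X_i|\le t_i\text{ for all }i)\ge\prod_i\mathbb P(|X_i|\le t_i)$ for every centered Gaussian vector $X$. So, independently of the previous event and with probability at least $c^M$, we have $\|(H_j-H_0)a^\perp\|\le\eta s_j$ for all $j$.

On both events, the vectors $v_j=H_ja-y$ satisfy $\|v_j\|\le(2\eta+\Gamma K)\,\omega_j$. We check that the mean of $\varphi_T(v_j+s_jb_jH_jU_j)$ over $U_j$ is then at least $c\,\omega_j^{-n}$.

- If $s_j\le\sqrt T$, the argument has norm at most $C\sqrt T$ with probability at least $1/2$, by Markov's inequality.
- If $s_j>\sqrt T$, every point within $\eta\sqrt T$ of $-v_j$ has norm at most $(3\eta+\Gamma K)s_j$. Its preimage under $s_jb_jH_j$ in the row space of $H_j$ has norm at most $4(3\eta+\Gamma K)/\kappa_*\le\min\{C,0.4\sqrt m\}$. By (10), the vector $s_jb_jH_jU_j$ has density at least $cs_j^{-n}$ on this ball. Also, $\varphi_T$ gives mass at least $c$ to the centered ball of radius $\eta\sqrt T$.

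Multiplying these bounds gives $\mathbb E\Lambda\ge C^{-m}\Omega$. ∎

### A.5 The Error Floor and Valley Collapse

*Proof of Theorem 3.* Let $d\bar\nu=\Lambda\,d\mathbb P/\mathbb E\Lambda$. Then $\nu$ is $\bar\nu$ conditioned on $\theta_C\in\Theta$. The factor $\Omega$ cancels between the two bounds of Lemma 7, so

$$
\mathbb E_{\bar\nu}\big[e^{\|a\|^2/4}\mathbf 1_E\big]\le C^m\,\mathbb P(E)^{1/2}\qquad(E\in\mathcal H).\tag{12}
$$

If $\theta_C\notin\Theta$, then either $a$ or the hidden part of $\theta_C$ has squared norm above $B^2D/2$. By (12) and a Chernoff bound,

$$
\bar\nu(\theta_C\notin\Theta)\le C^me^{-B^2D/8}+C^m\big(2^{D/2}e^{-B^2D/8}\big)^{1/2}.
$$

Since $D\ge m$, this is at most $1/2$ when $B_0$ is a large enough constant. Hence $\nu\le2\bar\nu$.

Fix $x_0$ outside the sample. Let $\mathcal V$ be the span of all rows of $H_1,\dots,H_M$, and let $\delta_L$ be the distance from $\phi^L_{\theta_A}(x_0)$ to $\mathcal V$. This distance is $\mathcal H$-measurable, and $\|\theta_A-\theta_C\|\le\sqrt m$. Apply Lemma 6(b) given the $\zeta_j$, and then (12). For small $t$,

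$$
\bar\nu(\delta_L\le t)\le\big(C\sqrt{\chi(t)}\big)^m\le C\sqrt{\chi(t)} .
$$

The likelihood $\Lambda$ does not depend on the component of $a$ orthogonal to $\mathcal V$. Under $\bar\nu$, this component is therefore standard Gaussian given all the other variables. So $f_{\theta_A}(x_0)$ is conditionally Gaussian with standard deviation $\delta_L$, and

$$
\nu\big(|f_{\theta_A}(x_0)-f^*(x_0)|\le t^2\big)\le2C\sqrt{\chi(t)}+2t .\tag{13}
$$

The right side tends to zero with $t$, uniformly in $m$, $M$, $T$, $B$ and the radii.

Suppose that the theorem fails for some $\delta$. Then there are admissible laws $\nu_l$ and numbers $\varepsilon_l\to0$ with $\nu_l(\mathcal R(\theta_A)\le\varepsilon_l)>\delta$. On this event and for large $l$, Markov's inequality shows that $|f_{\theta_A}-f^*|\le\sqrt{2\varepsilon_l}$ on a set of inputs of probability at least $1/2$. Hence

$$
\mathbb E_{x_0}\,\nu_l\big(|f_{\theta_A}(x_0)-f^*(x_0)|\le\sqrt{2\varepsilon_l}\big)\ge\delta/2 .
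$$

By (13), the integrand tends to zero for almost every $x_0$. This contradicts dominated convergence. The statement for $\mu$ follows by integrating over the radii. ∎

*Proof of Corollary 1.* The positive statements follow from Theorems 1 and 2. For the negative statements, recall that the sets $G_r$ in the proof of Theorem 1 exist for all $n$ and $M$. By Lemma 3(a), all workers are within $2r\le\sqrt m$ of $\theta_C$ with probability tending to one. Theorem 3 with $\delta=1/2$ then excludes recovery. ∎

*Proof of Proposition 1.* Here constants may depend on everything except $T\le1$. For $\theta_C\sim\pi$ and independent $u_j\sim N(0,(T/\alpha)I_D)$, let

$$
Z_M=\mathbb E\prod_{j=1}^Me^{-\mathcal L(\theta_C+u_j)/T}.
$$

With one worker, $\Omega=1$ in Lemma 7. The upper bound there gives

$$
Z_1\le CT^{n/2}+\mathbb P(\|u_1\|>\sqrt m)\le CT^{n/2}.
$$

The event that all $\|u_j\|\le\sqrt T$ has constant probability. On it, $\mathcal L(\theta_C+u_j)\le2\mathcal L(\theta_C)+CT$. So

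$$
Z_M\ge c\int e^{-2M\mathcal L/T}d\pi\ge cT^{n/2}.
$$

The last step uses the lower bound of Lemma 7, for one worker at radius zero and temperature $T/(2M)$, together with $\bar\nu(\theta_C\in\Theta)\ge1/2$.

Every factor in $Z_M$ is at most one. Hence the law of $(\theta_C,\theta_1)$ under $\mu$ is at most $Z_1/Z_M\le C$ times the one-worker equilibrium. Theorem 3 with one worker and $\delta=1/(2C)$ gives $\varepsilon>0$ such that

$$
\mu\big(\mathcal R(\theta_1)\le2\varepsilon,\ \|u_1\|\le\sqrt m\big)\le\tfrac12 .
$$

Gaussian tails of size $e^{-c/T}$ are negligible against $Z_M$, so $\max_j\|u_j\|\to0$ in $\mu$-probability. Therefore $\mathcal R(\theta_A)-\mathcal R(\theta_1)\to0$ in probability, and the claim follows. ∎
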